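\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}
\usepackage{titlesec}
\usepackage{hyperref}
\titleformat*{\section}{\large\bfseries}
\titleformat*{\subsection}{\bfseries}

\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\spn}{span}
\newcommand{\bs}{\boldsymbol}
\newcommand{\mc}{\mathcal}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\td}{\tilde d}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\title{The exact number of projections needed by the random projection classification method for polynomial decision rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\vspace{-0.45in}

\begin{abstract}
Thresholding after random projection expands $d$-dimensional data into the $\td=\binom{d+k}{k}$ monomials of degree at most $k$, projects them on $n$ random lines, and keeps the best threshold rule. Coupkova and Boutin showed that its error approaches the Bayes error as $k$ and $n$ grow. We determine how many projections this takes when the data are uniform on a cube and the Bayes rule is the sign of a polynomial of degree $k$. In the worst case, the number needed for reducible error $\eps$ is of exact order $\eps^{-\lambda}$, where $\lambda=\frac{dk}{d+1}\td-k$. This exponent cannot be lowered by using any other finite family of smooth features together with any log-concave distribution of the directions, even a distribution tuned to $\eps$. In contrast, the shortest fixed list of directions that serves every such Bayes rule has length of exact order $\eps^{-(\td-2)}$. Thus drawing the directions uniformly at random multiplies the exponent by roughly $dk/(d+1)$.
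\end{abstract}

\section{Introduction}

Suppose that points of $\R^d$ belong to one of two classes, and that we want to tell the classes apart with as little optimization as possible. In the method of \emph{thresholding after random projection}, studied by Coupkova and Boutin \cite{CB}, each point is replaced by the vector of its $\td=\binom{d+k}{k}$ monomials of degree at most $k$. These vectors are projected on $n$ independent random lines, and training selects only a line and a threshold. Two properties are established in \cite{CB}. The generalization gap on $N$ samples is $O(\sqrt{\ln(n)/N})$, and the reducible error tends to zero as $k$ and $n$ increase. Both the running time and the generalization bound depend on $n$, so one needs to know how large $n$ must be.

We answer this question in the setting for which the expansion is designed, where the Bayes rule is the sign of a polynomial. A polynomial of degree $k$ has $\td$ coefficients. Its scale is irrelevant, and its constant term is supplied by the threshold. Counting parameters therefore suggests that about $\eps^{-(\td-2)}$ projections give reducible error $\eps$.

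In Section \ref{sec:approx} we show that this count is wrong for every $k\ge2$, except when $(d,k)=(1,2)$. For data uniform on a cube, the worst-case number of projections is of order $\eps^{-\lambda}$ with
\begin{equation}\label{eq:intro}
\lambda=\frac{dk}{d+1}\binom{d+k}{k}-k .
\end{equation}
Theorem \ref{thm:main} gives matching upper and lower bounds with explicit constants. It also covers expansions of higher degree than the Bayes rule. The hardest boundaries consist of $k$ nearby parallel hyperplanes. Corollary \ref{cor:n} shows that, at a small fixed accuracy, $\ln n$ has to be of order $k\td$. Theorem \ref{thm:fixed} exhibits a single Bayes rule, independent of $\eps$, whose exponent is also of order $k\td$.

One might hope to do better with different features or a different distribution of the directions. In Section \ref{sec:features} we prove that the lower bound with exponent \eqref{eq:intro} holds for every finite family of features that are smooth on some open set, and for every log-concave distribution (Theorem \ref{thm:features}). In this large class of methods, the one in \cite{CB} has the optimal exponent.

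In Section \ref{sec:designed} we allow arbitrary directions. The optimal exponent is then exactly $\td-2$ (Theorem \ref{thm:designed}), and a simple sampling rule based on unlabeled data achieves $\td-1$ (Theorem \ref{thm:interp}).

\section*{Related works}

\textbf{Number of random projections.} The closest result is Theorem 6 of \cite{CB}. It counts the draws needed to hit a spherical cap around a good coefficient vector, after assuming that the approximating polynomial has unit norm and that the support has unit diameter. We compare it with our bounds in Section \ref{sec:compare}. The probability that one draw succeeds is a Rashomon ratio in the sense of \cite{SRP,CB2}. In \cite{CB2} this ratio is estimated for affine classifiers on Gaussian mixtures and bounded from below for two-layer networks. Other guarantees for classification by random projection rest on a margin \cite{Blum} or on the availability of good low-dimensional projections \cite{CS}. We are not aware of an earlier determination of the worst-case exponent for nonlinear polynomial rules.

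\noindent\textbf{Zeros of random polynomials.} For $d=1$, formula \eqref{eq:intro} gives $\binom k2$, which reflects the classical Vandermonde factor in the joint density of the roots. Upper tails for the number of real roots are studied in \cite{CN,Hyp}. In several variables, zero sets with many components or deep nests are exponentially rare as the degree grows \cite{GW,DL}. Those results concern the number of zeros or the topology of the zero set. Here the decision regions are prescribed up to measure $\eps$, and we look for the least likely ones.

\noindent\textbf{Covering numbers and interpolation.} Haussler's packing bound \cite{Haussler} gives a list of $O(\eps^{-\td})$ classifiers approximating all rules of degree $k$. Searching among hyperplanes through data points is a classical idea \cite[Section 4.5]{DGL}. Theorem \ref{thm:interp}, which we include for comparison, combines it with the sampling argument of \cite{GaW}.

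\noindent\textbf{Techniques.} Lemma \ref{lem:polar} adapts Cartan's lemma \cite{Cartan}. The principle that a polynomial is rarely much smaller than its derivatives was applied to threshold functions by Kane \cite{Kane}. In Lemma \ref{lem:dim} we differentiate a family of functions with respect to the place where they vanish, a device from algebraic geometry \cite{EKL}. Lemma \ref{lem:net} uses the Yomdin--Gromov parametrization, in the form given by Pila and Wilkie \cite{PW}.

\section{Preliminaries}

\subsection*{Notation}

Let $\mu$ be the uniform probability measure on $Q=[-1,1]^d$. We write $\bs x=(x_1,\bs x')$; when $d=1$, the variable $\bs x'$ ranges over a single point of measure one. Let $\mc P_k$ be the space of polynomials $q=\sum_{|\alpha|\le k}q_\alpha\bs x^\alpha$. Its dimension is $\td\le(2d)^k$, and we put $D=\td-1$. Norms $\|\cdot\|_1$, $\|\cdot\|_2$ and volumes in $\mc P_k$ refer to the coefficients. We denote by $\bar q\in\R^D$ the vector of nonconstant coefficients of $q$. We set $\sign(0)=1$ and
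\[
A=(20d)^4,\qquad B=240d^2 .
\]
For $1\le m\le k$ define
\begin{equation}\label{eq:lambda}
\lambda(d,m,k)=\sum_{1\le|\alpha|\le k}(m-\alpha_1)_+
=\sum_{j=0}^{m-1}(m-j)\binom{k-j+d-1}{d-1}-m .
\end{equation}
The $d+1$ numbers $\alpha_1,\dots,\alpha_d,k-|\alpha|$ play symmetric roles, so each has mean $k/(d+1)$ over $|\alpha|\le k$. Hence $\lambda(d,k,k)$ is the number in \eqref{eq:intro}.

\subsection*{Description of the method}

Let $\phi_k(\bs x)=(\bs x^\alpha)_{|\alpha|\le k}$. The method draws $\bs a^{(1)},\dots,\bs a^{(n)}$ independently and uniformly from $S^{\td-1}$. It returns one of the classifiers $\sign(\pm\bs a^{(i)}\cdot\phi_k+t)$ with $t\in\R$.

We assume that the data have distribution $\mu$ and that the Bayes rule is $\sign p$ for a nonzero polynomial $p$. For a real function $g$ on $Q$ put
\[
\err_p(g)=\inf_{\pm,\,t}\ \mu\{\sign(\pm g+t)\ne\sign p\}.
\]
When the labels are noiseless, this is the smallest reducible error that thresholding $g$ can give. When they are noisy, it is an upper bound on that error. As in the approximation results of \cite{CB}, we measure the method by its best available classifier. Our lower bounds on $n$ therefore apply to every training procedure and every sample size.

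The success probability of one projection is
\[
\rho_k(p,\eps)=P\big(\err_p(\bs a\cdot\phi_k)<\eps\big).
\]
Success depends only on the direction of $\bar{\bs a}$, which is uniform. So $\rho_k(p,\eps)$ is the fraction of any centered Euclidean ball of $\R^D$ that lies in the cone $\{\bar q:\err_p(q)<\eps\}$.

Given $m\le k$, let $n(\eps)$ be the least $n$ such that, for every nonzero $p\in\mc P_m$, at least one of the $n$ projections succeeds with probability at least $1/2$. This probability is $1-(1-\rho_k(p,\eps))^n$, so
\begin{equation}\label{eq:nrho}
\tfrac12\le n(\eps)\inf_{p}\rho_k(p,\eps)\le2 .
\end{equation}
Confidence $1-\delta$ costs at most a further factor $\lceil\log_2(1/\delta)\rceil$.

\subsection*{Elementary estimates}

\begin{lemma}\label{lem:basic}
\begin{itemize}
\item[(a)] If $q\in\mc P_k$ and $S\subset Q$ has $\mu(S)\ge1/5$, then $\|q\|_1\le B^k\sup_S|q|$.
\item[(b)] If $f\in C^s[-w,w]$ has $s$ distinct zeros, then for $0\le j<s$
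\[
|f^{(j)}(0)|\le\frac{w^{s-j}}{(s-j)!}\max|f^{(s)}| .
\]
\item[(c)] Suppose that every $q\in\mc P_k$ with $\|\bar q\|_1\le1$ and $\mu\{\sign q\ne\sign p\}<\eps$ satisfies $|q_\alpha|\le(4B)^kw^{\nu_\alpha}$ for all $\alpha\ne0$. Then $\rho_k(p,\eps)\le(8dB)^{k\td}\,w^{\sum_{\alpha\ne0}\nu_\alpha}$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The multivariate Remez inequality \cite{BG} states that $\sup_Q|q|\le(4d/\mu(S))^k\sup_S|q|$. Expand $q$ in products of Chebyshev polynomials. There are at most $(2d)^k$ terms, each coefficient is at most $2^k\sup_Q|q|$ in absolute value, and each product has $\|\cdot\|_1$-norm at most $3^k$. Finally $2d\cdot2\cdot3\cdot20d=B$.

(b) By Rolle's theorem $f^{(j)}$ has $s-j$ distinct zeros. Apply the remainder formula for interpolation at these zeros.

(c) The Euclidean ball of radius $D^{-1/2}$ lies in $\{\|\bar q\|_1\le1\}$ and contains a cube of side $2/D$. Its successful part has volume at most $(2(4B)^k)^Dw^{\sum\nu_\alpha}$. Divide by $(2/D)^D$ and use $D\le(2d)^k$.
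\end{proof}

We will produce zeros in the following way. Suppose that the Bayes rule alternates on $m+1$ consecutive intervals of a segment, and let $f$ be continuous on the segment. Call an interval \emph{lost} if $\sign f$ is wrong almost everywhere on it. If $b$ intervals are lost, then
\begin{equation}\label{eq:lost}
f\text{ has at least }m-2b\text{ distinct zeros on the segment.}
\end{equation}
Indeed, we may assume that $f$ has finitely many zeros. Each interval that is not lost then contains a point where $f$ is nonzero and has the right sign. At least $m-2b$ pairs of adjacent intervals contain no lost interval, and each such pair gives a zero between its two points.

\section{Approximation properties}\label{sec:approx}

\subsection{Perturbations that preserve a decision rule}

To bound $\rho_k$ from below, we need many polynomials with nearly the same sign as $p$. A ball around $p$ is too small for this purpose, because the permitted perturbations have very different sizes in different directions. The next lemma identifies directions of each size.

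\begin{lemma}\label{lem:polar}
Let $p\in\mc P_m$ and $\bs z\in Q$ satisfy $p(\bs z)=1$. There are polynomials $p_j\in\mc P_{m-j}$, $0\le j\le m$, with $p_j(\bs z)=\binom mj$ and the following property. For every $\eta\in(0,1]$, the set
\[
G=\{\bs x\in Q:\ |p_j(\bs x)|\le9^m\eta^{-j}|p(\bs x)|\text{ for }0\le j\le m\}
\]
satisfies $\mu(Q\setminus G)\le4d\eta$.
\end{lemma}

\begin{proof}
Write $p(\bs z+\bs u)=\sum_{l=0}^mP_l(\bs u)$ with $P_l$ homogeneous of degree $l$, so that $P_0=1$. Define $p_j$ by
\[
\sum_{j=0}^m s^jp_j(\bs z+\bs u)=\sum_{l=0}^m(1+s)^{m-l}P_l(\bs u).
\]
Then $p_j(\bs z+\bs u)=\sum_{l\le m-j}\binom{m-l}{j}P_l(\bs u)$, which has the stated degree and the stated value at $\bs z$.

Write a uniform point of $Q$ as $\bs z+r\bs u$, where $\bs z+\bs u$ is the last point of $Q$ on its ray from $\bs z$. Given $\bs u$, the variable $r$ has density $dr^{d-1}\le d$ on $[0,1]$. It therefore suffices to fix $\bs u$ and show that the values of $r$ with $\bs z+r\bs u\notin G$ have Lebesgue measure at most $4\eta$.

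Factor $p(\bs z+r\bs u)=\prod_{i=1}^m(1-r/\xi_i)$ with $\xi_i\in\mathbb C\cup\{\infty\}$. Then
\[
\sum_js^jp_j(\bs z+r\bs u)=\prod_{i=1}^m(1+s-r/\xi_i).
\]
Hence $p_j/p$ is the $j$-th elementary symmetric function of the numbers $b_i=(1-r/\xi_i)^{-1}$. These satisfy $|b_i|\le1+1/|\xi_i-r|$.

Call $r$ \emph{crowded} if, for some $i\ge1$, at least $i$ roots lie at distance less than $i\eta/m$ from $r$. Such an $r$ is the center of an open interval of length $2i\eta/m$ containing the real parts of at least $i$ roots. A compact set of crowded points can be covered by finitely many of these intervals, with no point in more than two of them. Their total length is at most $(2\eta/m)\cdot2m$. So the crowded points have measure at most $4\eta$.

If $r$ is not crowded, order the roots by their distance from $r$. Then $|\xi_i-r|\ge i\eta/m$, so $|b_i|\le2m/(i\eta)$. Consequently
\[
|p_j/p|\le\binom mj2^j\,\frac{m^j}{j!}\,\eta^{-j}\le(3e)^m\eta^{-j}\le9^m\eta^{-j}. \qedhere
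\]
\end{proof}

\subsection{The exact exponent}

\begin{theorem}\label{thm:main}
Let $d\ge1$, $1\le m\le k$ and $0<\eps\le1/30$. Put $\lambda=\lambda(d,m,k)$ and $\ell=\min\{m,\ln(1/\eps)\}$. Then
\[
A^{-k\td}\,\eps^{\lambda}\ \le\ \inf_{0\ne p\in\mc P_m}\rho_k(p,\eps)\ \le\ A^{k\td}\,(\ell\eps)^{\lambda}.
\]
\end{theorem}

\begin{proof}
\emph{The first inequality.} Multiplying $p$ by a nonzero constant does not change $\rho_k$. So assume that $\sup_Q|p|=p(\bs z)=1$ for some $\bs z\in Q$. Apply Lemma \ref{lem:polar} with $\eta=\eps/(5d)$, so that $\mu(Q\setminus G)<\eps$. Since $p_m=1$, the number $\tau=\inf_G|p|$ is positive. Consider the symmetric convex set
\[
K=\{q\in\mc P_k:\ |q|\le|p|\text{ on }G\}.
\]
Every polynomial in $p+\frac12K$ has the sign of $p$ on $G$, and hence gives a successful direction.

For $|\beta|\le k$ put $j(\beta)=(|\beta|-k+m)_+$. There are $\binom{k-j+d-1}{d-1}$ indices with $|\beta|=k-j$, so $\sum_\beta j(\beta)=\lambda+m$ by \eqref{eq:lambda}. The polynomials
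\[
v_\beta=18^{-k}\,\eta^{j(\beta)}\,(\bs x-\bs z)^\beta\,p_{j(\beta)}
\]
have degree at most $k$. They belong to $K$, because $|(\bs x-\bs z)^\beta|\le2^k$ on $Q$. For one index with $|\beta|=k$, replace the factor $\eta^m$ by $\tau$. The modified polynomial $18^{-k}\tau(\bs x-\bs z)^\beta$ also belongs to $K$.

In the basis $(\bs x-\bs z)^\beta$, ordered by degree, the $v_\beta$ form a triangular matrix. Each diagonal entry is the scalar factor of $v_\beta$ times $\binom m{j(\beta)}\ge1$. The change to the basis $\bs x^\beta$ has determinant one. Since $K$ contains the convex hull of the $\pm v_\beta$,
\[
\vol_{\td}(K)\ge\frac{2^{\td}}{\td!}\,18^{-k\td}\,\eta^{\lambda}\,\tau .
\]
If $q$ and $q+c$ both lie in $K$, with $c$ constant, then $|c|\le2\tau$. Thus the image of $K$ under $q\mapsto\bar q$ has volume at least $\vol_{\td}(K)/(2\tau)$, and $\tau$ cancels. The image of $p+\frac12K$ has volume at least $18^{-k\td}\eta^\lambda/\td!$.

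By Lemma \ref{lem:basic}(a) with $S=G$, this image lies in the Euclidean ball of radius $\frac32B^k$, whose volume is at most $(3B^k)^D$. Using $\lambda\le k\td$ and $\td!\le(2d)^{k\td}$, we obtain
\[
\rho_k(p,\eps)\ge(18\cdot5d\cdot2d\cdot3B)^{-k\td}\eps^\lambda\ge A^{-k\td}\eps^\lambda .
\]

\emph{The second inequality.} Put $w=8\ell\eps$, and note that $w\le1$. Let $t_1,\dots,t_m$ divide $[-w,w]$ into $m+1$ equal intervals, and take
\[
p(\bs x)=\prod_{i=1}^m(x_1-t_i).
\]
Let $s$ be the least integer greater than $m-m/\ell$, so that $1\le s\le m$.

Suppose that $\|\bar q\|_1\le1$ and $\mu\{\sign q\ne\sign p\}<\eps$. By Markov's inequality, there is a set $S$ of values of $\bs x'$, of normalized measure at least $1/2$, on which the conditional error given $\bs x'$ is less than $2\eps$. Each of the $m+1$ intervals has conditional probability $w/(m+1)$. So for $\bs x'\in S$ the number $b$ of lost intervals satisfies $2b<(m+1)/(2\ell)\le m/\ell$. By \eqref{eq:lost}, $q(\cdot,\bs x')$ has at least $s$ zeros in $[-w,w]$.

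Write $q=\sum_jc_j(\bs x')x_1^j$. On $Q$ we have $|\partial_1^sq|\le k!/(k-s)!$. Lemma \ref{lem:basic}(b) gives, for $\bs x'\in S$ and $j<s$,
\[
|c_j(\bs x')|\le\frac{k!}{j!\,(s-j)!\,(k-s)!}\,w^{s-j}\le3^kw^{s-j}.
\]
Apply Lemma \ref{lem:basic}(a) to each $c_j$, in $d-1$ variables. Together with $\|\bar q\|_1\le1$, this yields $|q_\alpha|\le(3B)^kw^{(s-\alpha_1)_+}$ for all $\alpha\ne0$. From \eqref{eq:lambda} we have $0\le\lambda-\lambda(d,s,k)\le(m-s)D$. Hence Lemma \ref{lem:basic}(c) gives
\[
\rho_k(p,\eps)\le(8dB)^{k\td}(8\ell\eps)^{\lambda(d,s,k)}
\le(64dB)^{k\td}(\ell\eps)^\lambda\,\eps^{-(m-s)D}.
\]
If $\ell=m$, then $s=m$ and the last factor is one. Otherwise $m-s<m/\ln(1/\eps)$, and the last factor is at most $e^{k\td}$. Since $64e\,dB\le A$, the result follows.
\end{proof}

\begin{corollary}\label{cor:n}
For fixed $d,m,k$, the number $n(\eps)$ is of exact order $\eps^{-\lambda(d,m,k)}$ as $\eps\to0$. If $m=k$ and $(d,k)\ne(1,1)$, then for all $\eps\le1/30$
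\[
\left(\frac{1}{C_d\,\eps\min\{k,\ln(1/\eps)\}}\right)^{\lambda}\le n(\eps)\le\left(\frac{C_d}{\eps}\right)^{\lambda},
\]
where $\lambda$ is given by \eqref{eq:intro} and $C_d=2A^6$ does not depend on $k$.
\end{corollary}

\begin{proof}
Combine Theorem \ref{thm:main} with \eqref{eq:nrho}. In the second statement $\td\ge3$, so $\lambda\ge k(\td/2-1)\ge k\td/6$. In particular the integer $\lambda$ is at least one.
\end{proof}

\subsection{Comparison with the earlier bounds}\label{sec:compare}

By the Remez inequality, a cap of radius of order $\eps^k$ around $p/\|p\|_2$ consists of successful directions. The cap argument of \cite{CB} then gives the exponent $k(\td-1)$. Table \ref{tab} compares this with the true exponent and with the exponent for the best fixed list, which we find in Section \ref{sec:designed}. Formula \eqref{eq:lambda} also shows that, for $d\ge2$, expanding beyond the degree of the Bayes rule strictly increases the exponent.

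\begin{table}[ht]
\centering
\begin{tabular}{cccccc}
$d$&$k$&$\td$&best fixed list&random directions&cap argument\\ \hline
1&5&6&4&10&25\\
2&1&3&1&1&2\\
2&2&6&4&6&10\\
2&3&10&8&17&27\\
2&5&21&19&65&100\\
10&3&286&284&777&855
\end{tabular}
\caption{Exponents of $1/\eps$ in the number of projections for Bayes rules of degree $k$.}
\label{tab}
\end{table}

Now fix $d$ and an accuracy $\eps\le1/30$ with $C_d\,\eps\ln(1/\eps)\le1/e$, and let $k$ grow. Corollary \ref{cor:n} shows that $\ln n(\eps)$ is of order $k\td$, that is, of order $k^{d+1}$. The count in \cite[Theorem 6]{CB} has logarithm of order $\td\ln\td$, that is, of order $k^d\ln k$. That count is therefore not sufficient once its normalizing assumptions are dropped. Moreover, at $n=n(\eps)$ the generalization bound $\sqrt{\ln(n)/N}$ exceeds the VC bound $\sqrt{\td/N}$ by a factor of order $\sqrt k$.

\subsection{A hard problem that does not depend on the accuracy}

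The hyperplanes in the proof of Theorem \ref{thm:main} move closer together as $\eps$ decreases. An exponent of order $k\td$ also occurs for one fixed rule, namely $2k$ equal sectors with alternating labels.

\begin{theorem}\label{thm:fixed}
Let $d\ge2$ and $p=\operatorname{Re}\,(x_1+ix_2)^k$. For $0<\eps\le1/(6k)$,
\[
\rho_k(p,\eps)\le A^{k\td}(k\eps)^\gamma,\qquad\text{where }\gamma=\frac k2\Big(\frac{d-1}{d+1}\,\td-1\Big).
\]
\end{theorem}

\begin{proof}
Put $w=\sqrt{6k\eps}$, and let $q$ be as in Lemma \ref{lem:basic}(c). The cylinder $\{x_1^2+x_2^2\le w^2\}$ has measure $\pi w^2/4$, so the conditional error of $\sign q$ on it is less than $1/(4k)$. Decompose the cylinder into circles by fixing $x_1^2+x_2^2$ and $x_3,\dots,x_d$. The circles with conditional error less than $1/(2k)$ fill at least half of the cylinder.

On such a circle none of the $2k$ arcs is lost. So $q$ restricts to a trigonometric polynomial of degree at most $k$ in the angle $\varphi$, with $2k$ distinct zeros $\varphi_j$. It therefore equals $c\,e^{-ik\varphi}\prod_{j=1}^{2k}(e^{i\varphi}-e^{i\varphi_j})$, where $c$ is its $k$-th Fourier coefficient. Only monomials of degree $k$ in $(x_1,x_2)$ contribute to $c$. Hence $|c|\le w^k$, and $|q|\le(4w)^k$ on the circle.

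Apply Lemma \ref{lem:basic}(a) to $q(wx_1,wx_2,x_3,\dots,x_d)$, with a set of measure at least $\pi/8$. This gives $|q_\alpha|\le(4B)^kw^{k-\alpha_1-\alpha_2}$. The exponents sum to $2\gamma$ over $\alpha\ne0$. Lemma \ref{lem:basic}(c) now gives $\rho_k(p,\eps)\le(8dB)^{k\td}(6k\eps)^\gamma$, which implies the claim.
\end{proof}

We have $\gamma>\td-2$ whenever $k\ge7$, and $\gamma/\lambda(d,k,k)\to(d-1)/(2d)$ as $k\to\infty$. We do not determine the largest exponent that a single fixed rule can have.

\section{Other features and other distributions of the directions}\label{sec:features}

In this section we replace $\phi_k$ by a measurable map $\phi:Q\to\R^M$ that is $C^\infty$ on some nonempty open subset of $Q$. Examples are polynomials of any degree, Fourier features, radial basis functions, splines, and the last hidden layer of a fixed ReLU network. The directions are independent copies of a log-concave random vector. This includes every Gaussian vector, and hence uniform directions after any linear transformation of the features.

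We first localize. For an open box $\Omega$ whose closure lies in the open set where $\phi$ is smooth, let $W$ be the space of functions on $\Omega$ spanned by $1$ and the coordinates of $\phi$. Choose $\Omega$ so that $\dim W$ is minimal. Restriction to a smaller box is then injective, so
\begin{equation}\label{eq:unique}
\text{a function in $W$ that vanishes on a nonempty open set is zero.}
\end{equation}
Use affine coordinates in which $\Omega=(-2,2)\times U$ with $U=(-1,1)^{d-1}$. Let $\mc H$ be the set of affine functions $h$ on $U$ with $\sup|h|<1$. It is an open subset of $\R^d$. For $h\in\mc H$ and a subspace $F\subset W$, define
\[
T_j^hf(\bs x')=\partial_1^jf(h(\bs x'),\bs x'),\qquad
F_j(h)=\{f\in F:\ T_i^hf=0\text{ for }0\le i<j\}.
\]
Thus $F_j(h)$ consists of the functions that vanish to order at least $j$ on the hyperplane $x_1=h(\bs x')$. It is the kernel of the quadratic form $\sum_{i<j}\int_U(T_i^hf)^2$, which depends smoothly on $h$. So its dimension is upper semicontinuous in $h$. Where the dimension is locally constant, the spaces $F_j(h)$ form a smooth vector bundle.

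The next lemma says that if $F$ can vanish to order $k$ on a moving hyperplane, then vanishing imposes at least as many conditions on $F$ as on $\mc P_k$.

\begin{lemma}\label{lem:dim}
Suppose that the dimensions of $F_1,\dots,F_{k+1}$ are constant near $h$, and that $F_k(h)\ne0$. Then
\[
\dim F_j(h)-\dim F_{j+1}(h)\ge\binom{k-j+d-1}{d-1}\qquad\text{for }0\le j\le k .
\]
\end{lemma}

\begin{proof}
The left side is the dimension of the space $L_j=T_j^h(F_j(h))$ of functions on $U$. Let $j\le k$ and $f\in F_{j+1}(h)$, and extend $f$ to a smooth local section of $F_{j+1}$. Let $\dot f\in F$ be its derivative as $h$ moves in the direction of an affine function $g$. Differentiating the identities $T_i^hf=0$ gives
\[
T_i^h\dot f+g\,T_{i+1}^hf=0\qquad\text{for }i\le j .
\]
Hence $\dot f\in F_j(h)$ and $T_j^h\dot f=-g\,T_{j+1}^hf$. It follows that $gL_{j+1}\subset L_j$ for every affine $g$.

We claim that $L_k\ne0$. Otherwise $F_k=F_{k+1}$ near $h$. By the computation above, derivatives of sections of this bundle lie in the bundle. The exterior product of a local frame then has derivatives proportional to itself, so the subspace $F_k$ is constant near $h$. A nonzero element of it vanishes on all nearby hyperplanes, which contradicts \eqref{eq:unique}.

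Take $0\ne\psi\in L_k$. Then $L_j$ contains the product of $\psi$ with every polynomial in $\bs x'$ of degree at most $k-j$. Since $\psi$ is nonzero on an open set, these products form a space of the required dimension.
\end{proof}

\begin{theorem}\label{thm:features}
Let $\phi$ be as above, let $k\ge1$, and let $\lambda$ be given by \eqref{eq:intro}. There is a constant $C=C(\phi,k)$ with the following property. For every log-concave random vector $\bs a$ in $\R^M$ and every $\eps>0$, some nonzero $p\in\mc P_k$ satisfies
\[
P\big(\err_p(\bs a\cdot\phi)<\eps\big)\le C\eps^\lambda .
\]
In particular, at least $\eps^{-\lambda}/(2C)$ projections are needed to succeed with probability $1/2$.
\end{theorem}

\begin{proof}
Let $V=W/\R$ be the quotient by the constants. Fix a Euclidean norm on $V$, and let $r=\dim V$. For $h\in\mc H$ define seminorms on $V$ by
\[
N_j^h(f)=\inf_{t\in\R}\|T_j^h(f+t)\|_\infty .
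\]
Constants below may depend on $\phi$, $k$ and the chosen hyperplanes, but not on $w$, $\eps$ or the distribution of $\bs a$.

\emph{Step 1: successful functions lie in a thin cone.} For $0<w\le1$, let $t_1,\dots,t_k$ divide $[-w,w]$ into $k+1$ equal intervals. Put $p_{h,w}=\prod_i(x_1-h(\bs x')-t_i)$. We claim that there are $\theta_h,C_h>0$ such that, if $\err_{p_{h,w}}(\bs a\cdot\phi)<\theta_hw$, then the class of $\bs a\cdot\phi$ in $V$ lies in the open cone
\[
Z(h,w)=\{f\in V:\ N_j^h(f)<C_hw^{k-j}\|f\|\text{ for }0\le j<k\}.
\]

The unit ball of the finite-dimensional space $T_j^h(W)$ is equicontinuous. So there is $\kappa>0$ such that, for $j<k$, every $\psi$ in this space satisfies $|\psi|\ge\frac12\|\psi\|_\infty$ on a set of measure at least $\kappa$.

Let $f=\pm\bs a\cdot\phi+t$ have error less than $\theta_hw$. The set of $\bs x'\in U$ for which one of the $k+1$ intervals is lost has measure $O(\theta_h)$. Choose $\theta_h$ so that this measure is less than $\kappa$. For all other $\bs x'$, \eqref{eq:lost} and Lemma \ref{lem:basic}(b) give
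\[
|T_j^hf(\bs x')|\le w^{k-j}\sup_\Omega|\partial_1^kf|\le Cw^{k-j}\|f\| .
\]
Hence $N_j^h(f)\le2Cw^{k-j}\|f\|$. Also $\|f\|>0$, since a function that is constant on $\Omega$ loses an interval for every $\bs x'$. This proves the claim. If $r=0$, success is impossible for small $\eps$, so assume that $r\ge1$.

\emph{Step 2: volume of the cone in an arbitrary rectangular box.} Consider the boxes
\[
E=\Big\{\sum_iy_i\bs e_i:\ |y_i|\le\sigma_i\Big\},
\]
where $(\bs e_i)$ is an orthonormal basis of $V$ and $\sigma_1\ge\dots\ge\sigma_r>0$. We claim that there are a finite set $\mc H_0\subset\mc H$ and constants $C,w_0>0$ such that, for each $E$, some $h\in\mc H_0$ satisfies
\begin{equation}\label{eq:box}
\vol(E\cap Z(h,w))\le Cw^\lambda\vol(E)\qquad\text{for }w\le w_0 .
\end{equation}
The set of orthonormal bases is compact. So it suffices to find one $h$, with constants, that works for all bases near a given basis $(\bs e_i^0)$ and for all side lengths.

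For $0\le s\le r$, let $F^{(s)}\subset W$ be the preimage of $\spn(\bs e_1^0,\dots,\bs e_s^0)$. Choose $h$ to minimize $\sum_{s}\sum_{j\le k+1}\dim F_j^{(s)}(h)$. By upper semicontinuity, all these dimensions are constant near $h$. Put $\mc N=\sum_{j<k}N_j^h$. The kernel of $\mc N$ on $F^{(s)}/\R$ is the isomorphic image of $F_k^{(s)}(h)$. On $Z(h,w)$ we have $\mc N(f)<Cw\|f\|$.

If $\mc N$ is a norm on $V$, then $Z(h,w)$ is empty for small $w$ and we are done. Otherwise let $s\ge1$ be the least index with $F_k^{(s)}(h)\ne0$. For bases near $(\bs e_i^0)$, we have $\mc N(u)\ge c\|u\|$ on $\spn(\bs e_1,\dots,\bs e_{s-1})$. Write $f\in E\cap Z(h,w)$ as $u+v$, with $u$ in this span and $v$ orthogonal to it. Then $\|v\|\le\sqrt r\,\sigma_s$, and
\[
c\|u\|\le\mc N(f)+\mc N(v)\le Cw(\|u\|+\|v\|)+C\|v\| .
\]
For small $w$ it follows that
\begin{equation}\label{eq:small}
\|f\|\le C\sigma_s\quad\text{and}\quad N_j^h(f)\le Cw^{k-j}\sigma_s\quad\text{for }j<k .
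\end{equation}

Let $\bar F_j$ be the image of $F_j^{(s)}(h)$ in $V$, and let $\delta_j=\dim\bar F_j/\bar F_{j+1}$. Passing to the quotient lowers the dimension by one for $j=0$ and preserves it for $j\ge1$. So Lemma \ref{lem:dim} and \eqref{eq:lambda} give
\[
\sum_{j<k}(k-j)\delta_j\ge\lambda .
\]
The seminorm $N_j^h$ induces a norm on $\bar F_j/\bar F_{j+1}$. By the Hahn--Banach theorem, for each $j<k$ there are $\delta_j$ linear functionals on $V$ that are bounded by $N_j^h$ and separate the points of this quotient. Add $\dim\bar F_k$ functionals that separate the points of $\bar F_k$. Together they form a linear map $\Lambda:V\to\R^s$ that is bijective on $\spn(\bs e_1^0,\dots,\bs e_s^0)$. For nearby bases, its determinant on $\spn(\bs e_1,\dots,\bs e_s)$ is bounded away from zero.

By \eqref{eq:small}, $\Lambda$ maps $E\cap Z(h,w)$ into a box of volume at most $Cw^\lambda\sigma_s^s$. So each slice of $E\cap Z(h,w)$ with $y_{s+1},\dots,y_r$ fixed has volume at most $Cw^\lambda\sigma_s^s\le Cw^\lambda\sigma_1\cdots\sigma_s$. Integrating over the remaining coordinates proves \eqref{eq:box}.

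\emph{Step 3: log-concave distributions.} The class $Y\in V$ of $\bs a\cdot\phi$ is a linear image of $\bs a$, and so it is log-concave. Suppose first that $Y$ has a positive density $g$. Ball's theorem \cite{Ball} (see \cite[Section 2.5]{BGVV} for densities that are not even) states that the star body $\mc K$ with radial function
\[
R(\bs u)=\Big(r\int_0^\infty g(t\bs u)\,t^{r-1}dt\Big)^{1/r}
\]
is a convex body. Polar coordinates give $P(Y\in Z)=\vol(\mc K\cap Z)$ for every measurable cone $Z$. In particular $\vol(\mc K)=1$.

Choose $v_1,\dots,v_r\in\mc K$ with the largest absolute determinant. This determinant is at most $r!$, because $\mc K$ contains the simplex with vertices $0,v_1,\dots,v_r$. By Cramer's rule, $\mc K$ lies in the ellipsoid $\{\sum y_iv_i:\|\bs y\|_2\le\sqrt r\}$. The box $E$ circumscribed along the axes of this ellipsoid has volume at most $(2\sqrt r)^rr!$. So for $w\le w_0$, \eqref{eq:box} gives
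\begin{equation}\label{eq:cone}
P(Y\in Z(h,w))\le Cw^\lambda\qquad\text{for some }h\in\mc H_0 .
\end{equation}

For general $Y$, add an independent isotropic Gaussian vector whose variance tends to zero. The sum has a positive log-concave density, and one $h\in\mc H_0$ works along a subsequence. Since $Z(h,w)$ is open, \eqref{eq:cone} passes to the weak limit.

Finally, put $\theta=\min_{h\in\mc H_0}\theta_h$. If $\eps\le\theta w_0$, take $w=\eps/\theta$ and $p=p_{h,w}$, and combine Step 1 with \eqref{eq:cone}. Larger values of $\eps$ are covered by increasing $C$.
\end{proof}

The distribution in Theorem \ref{thm:features} may be chosen with knowledge of $\eps$ and $\mu$. The constant depends on $\phi$, so the theorem makes no claim about feature spaces that change with $\eps$.

\section{Number of projections needed for designed directions}\label{sec:designed}

\subsection{The best fixed list}

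We now show that the parameter count in the introduction is correct for well-chosen directions. We use the following published facts. Here \emph{definable} means definable in the structure $\R_{\mathrm{an},\exp}$, which is o-minimal \cite{DM}.
\begin{itemize}
\item[(i)] The volume of the members of a bounded semialgebraic family is a definable function of the parameters \cite{CLR}.
\item[(ii)] Definable sets and maps admit $C^1$ cell decomposition and definable choice. A bounded definable function $f(\bs u,\bs y)$ that is continuous in $\bs y$ is jointly continuous over each piece of some finite definable partition of the $\bs u$-space \cite[Chapters 3, 6, 7]{vdD}.
\item[(iii)] A bounded definable set of dimension $r$ is a finite union of images of definable $C^1$ maps on $(0,1)^r$ with bounded derivatives \cite[Theorem 2.3]{PW}.
\end{itemize}

\begin{lemma}\label{lem:net}
Let $T$ be a definable set of dimension at most $r$, and let $X$ be a compact box. Let $f:T\times X\to\R$ be bounded and definable, with each $f(\bs u,\cdot)$ being $1$-Lipschitz. Then for $0<\eta\le1$ the family $\{f(\bs u,\cdot):\bs u\in T\}$ contains an $\eta$-net of size $O(\eta^{-r})$ in the supremum norm.
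\end{lemma}

\begin{proof}
We use induction on $r$; the case $r=0$ is trivial. We may partition $T$, reparametrize the pieces, and discard definable subsets of dimension less than $r$. By (ii) we may therefore assume that $T\subset\R^r$ is open and bounded and that $f$ is continuous. We may also assume that $f$ is $C^1$ on a definable open set $\mc O\subset T\times X$ all of whose fibers $\mc O_{\bs u}$ are dense in $X$.

For a definable selection $\bs y(\bs u)\in\mc O_{\bs u}$, put $\Psi(\bs u)=(\bs y(\bs u),f(\bs u,\bs y(\bs u)))$. Wherever the selection is differentiable, the chain rule and the Lipschitz condition give
\begin{equation}\label{eq:chain}
|\nabla_{\bs u}f(\bs u,\bs y(\bs u))\cdot\bs v|\le2\|\Psi'(\bs u)\bs v\|_2 ,
\end{equation}
where $\nabla_{\bs u}$ is the gradient in the first argument.

We claim that $\Gamma_{\bs u}=\{\nabla_{\bs u}f(\bs u,\bs y):\bs y\in\mc O_{\bs u}\}$ is bounded for all $\bs u$ outside a set of dimension less than $r$. Otherwise it is unbounded for all $\bs u$ in some open box. Choose $\bs y(\bs u,R)$ definably so that the gradient has norm greater than $R$, and let $\Psi_R$ be the corresponding map. By \eqref{eq:chain}, the integral of $\|\Psi_R'\|$ over the box tends to infinity with $R$. But on each segment parallel to an axis, each coordinate of $\Psi_R$ is bounded and piecewise monotone, with a number of pieces bounded independently of the segment and of $R$. So the integral is bounded, a contradiction. We discard the exceptional set.

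Each $\Gamma_{\bs u}$ contains $r$ vectors, possibly repeated, such that all its elements are linear combinations of them with coefficients in $[-2,2]$. To see this, take a basis of its span from $\Gamma_{\bs u}$ whose absolute determinant is at least half the supremum. Select corresponding points $\bs y_1(\bs u),\dots,\bs y_r(\bs u)$ definably. After discarding another set, they are $C^1$. Let $\Psi_1,\dots,\Psi_r$ be the associated maps. By \eqref{eq:chain},
\[
|\nabla_{\bs u}f(\bs u,\bs y)\cdot\bs v|\le4\sum_i\|\Psi_i'(\bs u)\bs v\|_2\qquad\text{for all }\bs y\in\mc O_{\bs u}.
\]

Apply (iii) to the graph of $(\Psi_1,\dots,\Psi_r)$, and let $\chi:(0,1)^r\to T$ be the $T$-component of one of the resulting maps. Each $\Psi_i\circ\chi$ has bounded derivative. So the continuous definable function $(\bs s,\bs y)\mapsto f(\chi(\bs s),\bs y)$ has bounded gradient on a dense open definable subset of its convex domain. Almost every segment meets the complement of this subset in finitely many points, so the function is Lipschitz. Grids in the finitely many cubes $(0,1)^r$ now give the net.
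\end{proof}

\begin{theorem}\label{thm:designed}
Fix $d$ and $k$. There are constants $c,C>0$ such that the following statements hold for all small $\eps>0$.
\begin{itemize}
\item[(a)] There is a list of at most $C\eps^{-(\td-2)}$ directions such that, for every nonzero $p\in\mc P_k$, some $\bs a$ in the list has $\err_p(\bs a\cdot\phi_k)<\eps$.
\item[(b)] Let $g_1,\dots,g_n$ be any measurable functions, possibly random. Suppose that for each nonzero $p\in\mc P_k$ we have $\min_i\err_p(g_i)<\eps$ with probability at least $1/2$. Then $n\ge c\,\eps^{-(\td-2)}$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Let $T$ be the set of $q\in\mc P_k$ with constant term zero and $\|q\|_2=1$. It has dimension $\td-2$. For $q\in T$ and $\bs x\in Q$ put
\[
R_q(\bs x)=\mu\{\bs y:q(\bs y)\le q(\bs x)\}.
\]
This is a continuous, strictly increasing function of $q(\bs x)$, and it is uniformly distributed on $[0,1]$ under $\mu$. By (i) it is definable in $(q,\bs x)$. Let $f(q,\cdot)$ be the distance to the graph of $R_q$, as a function on $Q\times[0,1]$. Lemma \ref{lem:net} gives a list of $O(\eta^{-(\td-2)})$ elements of $T$ such that every $q\in T$ has a partner $q'$ in the list with $\|f(q,\cdot)-f(q',\cdot)\|_\infty<\eta$.

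Fix $s\in[0,1]$, and suppose that $R_q(\bs x)\ge s>R_{q'}(\bs x)$. There is a point $\bs y\in Q$ within distance $\eta$ of $\bs x$ with $R_{q'}(\bs y)>s-\eta$. So either $R_{q'}(\bs x)\in[s-\eta,s)$, or $\bs x$ lies within distance $\eta$ of $\{R_{q'}=s-\eta\}$. The first case has measure at most $\eta$. In the second case, $\bs x$ lies in the $\eta$-neighborhood of a level set of $q'$. This neighborhood has measure $O(\eta)$, with a constant depending only on $d$ and $k$ \cite{Wongkew}.

The sets $\{R_q\ge s\}$ and $\{R_{q'}\ge s\}$ have equal measure, so their symmetric difference has measure $O(\eta)$. The second set is obtained by thresholding $q'$. Up to a null set, every decision region $\{p\ge0\}$ is of the first form. It remains to take $\eta$ to be a small multiple of $\eps$.

(b) We first find at least $c\,\eps^{-D}$ rules of degree $k$ that pairwise disagree on measure at least $3\eps$. For $d=1$, move $k$ roots independently in $k$ disjoint intervals.

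For $d\ge2$, let $p^*=x_1-x_2^k/2$, and let $L$ be a complement of $\R p^*$ in $\mc P_k$. A polynomial that vanishes on $Q\cap\{p^*=0\}$ is divisible by $p^*$, so no nonzero element of $L$ vanishes there. For small $q\in L$ we have $\frac12\le\partial_1(p^*+q)\le2$ on $Q$, and the zero set of $p^*+q$ in $Q$ is a graph $x_1=\xi_q(\bs x')$. For small $q,q'\in L$, the two rules disagree on measure
\[
\tfrac12E|\xi_q-\xi_{q'}|\ge\tfrac14E\big|(q-q')(\xi_q(\bs x'),\bs x')\big|\ge c\|q-q'\|_2 ,
\]
where $\bs x'$ is uniform. The last inequality holds on the graph of $\xi_0$ by equivalence of norms on $L$, and on nearby graphs by continuity. A grid in a small ball of $L$ gives the required rules.

For a fixed function $g$ and a fixed orientation, the threshold classifiers have nested decision regions. Classifiers within $\eps$ of two different rules differ on measure more than $\eps$. So $g$ succeeds for at most $2(1+1/\eps)$ of the rules. Taking expectations gives $2n(1+1/\eps)\ge\frac c2\,\eps^{-D}$, which proves (b).
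\end{proof}

\subsection{Directions obtained from unlabeled data}

The list in Theorem \ref{thm:designed} is not explicit. The following sampling rule loses one in the exponent, but it has explicit constants and does not need uniform data.

\begin{theorem}\label{thm:interp}
Replace $\mu$ by any distribution with a density on $\R^d$. Draw $\bs x_1,\dots,\bs x_D$ independently from it, and let $\bs a$ be a unit vector orthogonal to $\phi_k(\bs x_1),\dots,\phi_k(\bs x_D)$. For every nonzero $p\in\mc P_k$ and every $0<\eps\le1$,
\[
P\big(\err_p(\bs a\cdot\phi_k)<\eps\big)\ge\frac12\Big(\frac{\eps}{4e}\Big)^{\td-1}.
\]
\end{theorem}

\begin{proof}
Extend the sample to an infinite one, and put $\bs v_i=\sign(p(\bs x_i))\,\phi_k(\bs x_i)$. Almost surely, any $D+1$ of these vectors are linearly independent. For $J>D$, let $\bs q_J$ be the lexicographically smallest point of the polytope
\[
\{\bs q:\ \bs q\cdot\bs v_i\ge0\text{ for }i\le J,\quad\bs q\cdot(\bs v_1+\dots+\bs v_{D+1})=1\}.
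\]
This polytope is compact and contains a multiple of $p$. Since $\bs q_J$ is a vertex, it is orthogonal to exactly $D$ of the vectors $\bs v_1,\dots,\bs v_J$.

If $\bs q_J\cdot\bs v_{J+1}<0$, then $\bs q_{J+1}\cdot\bs v_{J+1}=0$. Otherwise a small step from $\bs q_{J+1}$ toward $\bs q_J$ would give a smaller feasible point. The $J-D$ indices $D+2,\dots,J+1$ play symmetric roles in the definition of $\bs q_{J+1}$. So the expected disagreement between $\sign(\bs q_J\cdot\phi_k)$ and $\sign p$ is at most $D/(J-D)$.

Take $J=D+\lceil2D/\eps\rceil\le4D/\eps$. By Markov's inequality, with probability at least $1/2$ some $D$ of the first $J$ points determine a successful direction. There are $\binom JD\le(4e/\eps)^D$ subsets of size $D$, and each has the same success probability.
\end{proof}

If the unlabeled points are independent of the training set, then so are the directions. The bound $O(\sqrt{\ln(n)/N})$ of \cite{CB} then applies unchanged. At fixed accuracy, this sampling rule needs only $\ln n=O(\td)$, whereas uniformly random directions need $\ln n$ of order $k\td$.

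\begin{thebibliography}{99}

\bibitem{Ball} K. Ball. Logarithmically concave functions and sections of convex sets in $\R^n$. \emph{Studia Math.} 88, 1988.

\bibitem{Blum} A. Blum. Random projection, margins, kernels, and feature-selection. In \emph{Subspace, Latent Structure and Feature Selection}, LNCS 3940. Springer, 2006.

\bibitem{BGVV} S. Brazitikos, A. Giannopoulos, P. Valettas and B.-H. Vritsiou. \emph{Geometry of Isotropic Convex Bodies}. American Mathematical Society, 2014.

\bibitem{BG} Yu. Brudnyi and M. Ganzburg. On an extremal problem for polynomials in $n$ variables. \emph{Math. USSR Izv.} 7, 1973.

\bibitem{CN} V. H. Can and O. Nguyen. Concentration inequalities for the number of real zeros of Kac polynomials. arXiv:2311.15446.

\bibitem{CS} T. Cannings and R. Samworth. Random-projection ensemble classification. \emph{J. Roy. Statist. Soc. B} 79, 2017.

\bibitem{Cartan} H. Cartan. Sur les syst\`emes de fonctions holomorphes \`a vari\'et\'es lin\'eaires lacunaires et leurs applications. \emph{Ann. Sci. \'Ecole Norm. Sup.} 45, 1928.

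\bibitem{CLR} G. Comte, J.-M. Lion and J.-P. Rolin. Nature log-analytique du volume des sous-analytiques. \emph{Illinois J. Math.} 44, 2000.

\bibitem{CB} E. Coupkova and M. Boutin. Approximation and generalization properties of the random projection classification method. arXiv:2108.06339.

\bibitem{CB2} E. Coupkova and M. Boutin. On the Rashomon ratio of infinite hypothesis sets. arXiv:2404.17746.

\bibitem{DGL} L. Devroye, L. Gy\"orfi and G. Lugosi. \emph{A Probabilistic Theory of Pattern Recognition}. Springer, 1996.

\bibitem{DL} D. N. Diatta and A. Lerario. Low degree approximation of random polynomials. arXiv:1812.10137.

\bibitem{vdD} L. van den Dries. \emph{Tame Topology and O-minimal Structures}. Cambridge University Press, 1998.

\bibitem{DM} L. van den Dries and C. Miller. On the real exponential field with restricted analytic functions. \emph{Israel J. Math.} 85, 1994.

\bibitem{EKL} L. Ein, O. K\"uchle and R. Lazarsfeld. Local positivity of ample line bundles. \emph{J. Differential Geom.} 42, 1995.

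\bibitem{GaW} B. G\"artner and E. Welzl. A simple sampling lemma: analysis and applications in geometric optimization. \emph{Discrete Comput. Geom.} 25, 2001.

\bibitem{GW} D. Gayet and J.-Y. Welschinger. Exponential rarefaction of real curves with many components. \emph{Publ. Math. IH\'ES} 113, 2011.

\bibitem{Haussler} D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik--Chervonenkis dimension. \emph{J. Combin. Theory A} 69, 1995.

\bibitem{Kane} D. Kane. A structure theorem for poorly anticoncentrated Gaussian chaoses and applications to the study of polynomial threshold functions. In \emph{Proc. FOCS}, 2012.

\bibitem{PW} J. Pila and A. Wilkie. The rational points of a definable set. \emph{Duke Math. J.} 133, 2006.

\bibitem{Hyp} Polynomial concentration of real zeros of Gaussian hyperbolic polynomials. Preprint, arXiv:2612.33705.

\bibitem{SRP} L. Semenova, C. Rudin and R. Parr. On the existence of simpler machine learning models. In \emph{Proc. ACM FAccT}, 2022.

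\bibitem{Wongkew} R. Wongkew. Volumes of tubular neighbourhoods of real algebraic varieties. \emph{Pacific J. Math.} 159, 1993.

\end{thebibliography}
\end{document}
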